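\documentclass[a4paper]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathrm{R}}

\title{The Redundancy of Codes Correcting Many Tandem and Palindromic Duplications of Arbitrary Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We determine, to first order, the minimum redundancy of $q$-ary codes of length $n$ that correct $t=n^{1-o(1)}$ duplications, where $q$ is fixed. The duplications may have different lengths, overlap, and copy one another. For tandem duplications with any length limit $L\ge n$, the redundancy is $(1+o(1))\min\{n,\frac12t\log_qn\}$. For palindromic duplications, and for mixtures of both types, it is $(1+o(1))\min\{n,t\log_qn\}$ if $L$ is infinite or superpolynomial in $n$. For $t=\gamma n/\log_qn$, the optimal rates in these two settings are therefore $1-\gamma/2$ and $1-\gamma$, until they reach zero. Thus a palindromic duplication costs twice as much as a tandem duplication. For $L\ge n^C$ with an integer $C\ge1$, we bound the palindromic coefficient from below by $C/(C+1)$, so the two types are already separated at $L=n^2$. The codes are obtained by an existence argument.
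\end{abstract}

\section{Introduction}

Data stored in the DNA of a living organism is exposed to duplications whenever the DNA is replicated. A tandem duplication repeats a segment, as in $ACGTA\to ACGT\underline{CGT}A$. A palindromic duplication repeats it in reverse order, as in $ACGTA\to ACGT\underline{TGC}A$. Lenz, Wachter-Zeh and Yaakobi \cite{Lenz17,Lenz19} asked how much redundancy is needed to correct these errors. Their bounds for one error of a fixed length suggested that palindromic duplications are the more expensive type. Over many replications, however, the errors accumulate, their lengths vary, and later duplications act on the results of earlier ones. In this paper we study this general model when the number of errors is close to the largest that can be corrected at a positive rate.

Earlier constructions restrict the lengths, the number or the overlaps of the duplications. Any number of tandem duplications can be corrected if they have one fixed length or lengths at most three \cite{Jain17}. For fixed $t$ and a fixed length, the optimal tandem redundancy is $t\log_qn+O(1)$ \cite{Kovacevic18}. For palindromic duplications with these parameters, it lies between $t\log_qn-O(1)$ \cite{Zabokritskiy26} and, for $t\ge2$, about $(2t-1)\log_qn$ \cite{EnGad26}. The rate vanishes if the number of palindromic duplications of a fixed length $\ell\ge2$ is unlimited \cite{Yohananov23}. Variable lengths have been treated for one long tandem duplication \cite{Goshkoder23}, for disjoint or equally long tandem duplications \cite{Yu24}, and for one palindromic duplication \cite{Lenz19,Sun26}. Long disjoint palindromic duplications are treated in \cite{Sun26}. To our knowledge, no optimal trade-off between rate and number of errors was known once the lengths and overlaps are free. Counting error patterns does not provide one: each duplication can double the length of the word, so there are $2^{\Omega(t^2)}$ patterns.

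For fixed $q$ and $t=n^{1-o(1)}$, we prove that the minimum redundancy is
\[
(1+o(1))\min\{n,\tfrac12\,t\log_qn\}\qquad\text{and}\qquad(1+o(1))\min\{n,t\log_qn\}
\]
for tandem and palindromic duplications of unlimited length, respectively. The first formula also holds under any length limit $L\ge n$, and the second under any superpolynomial limit. In this regime, the suggestion of \cite{Lenz17} is therefore correct, and the gap is a factor of two. Section~\ref{sec:desc} constructs common descendants, Section~\ref{sec:spheres} bounds the number of confusable words, and Section~\ref{sec:bounds} states and proves the resulting theorems.

Several tools have earlier sources. Lemma~\ref{lem:forge} is a quantitative form of a step in the analysis of idempotent semigroups by Green and Rees \cite{Green52}. Reversed duplications were used to produce a prescribed suffix in \cite{Yohananov23}. Counting the substrings created by a duplication appears in \cite{Alon17}. Comparing words through their short substrings, and recovering a word from its substrings, are classical techniques \cite{Ukkonen92,Elishco21}.

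\subsection{Preliminaries}

The alphabet $\mathbb Z_q$, $q\ge2$, is fixed, and $\log$ denotes $\log_q$. A \emph{factor} of a word is a contiguous subword, and $\ve v^\R$ is the reversal of $\ve v$. A tandem duplication (type $\tau$) maps $\ve{uvw}$ to $\ve{uvvw}$. A palindromic duplication (type $\pi$) maps $\ve{uvw}$ to $\ve{uv}\ve v^\R\ve w$. In both cases the \emph{length} of the duplication is $|\ve v|\ge1$. The type $\tau\pi$ allows both operations.

For $\epsilon\in\{\tau,\pi,\tau\pi\}$ and $L\in\mathbb N\cup\{\infty\}$, the sphere $S_{\epsilon,L,t}(\ve x)$ consists of the words obtained from $\ve x$ by at most $t$ successive duplications of type $\epsilon$, each of length at most $L$. Such a sequence of duplications is a \emph{derivation}. Two words are \emph{confusable} if their spheres intersect. We write $r_\epsilon(n,t,L)$ for the minimum of $n-\log|\mathcal C|$ over all codes $\mathcal C\subseteq\mathbb Z_q^n$ without two distinct confusable codewords. Throughout, $t=t(n)$ satisfies $\log t/\log n\to1$, which we abbreviate as $t=n^{1-o(1)}$.

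\section{Common Descendants of Framed Words}\label{sec:desc}

We first show that duplications can hide a segment of length $M$ in about $2M/\log n$ tandem steps or $M/\log n$ palindromic steps.

\begin{definition}[Frame]
Two nonempty words $\ve A,\ve B$ form a \emph{frame} for $\ve X$ if they contain the same set of letters $\Sigma$ and $\ve X$ is a word over $\Sigma$.
\end{definition}

\subsection{Tandem Duplications}

\begin{lemma}\label{lem:forge}
Let $\ve Y$ be a concatenation of $r$ nonempty factors of $\ve D$. Then $r$ tandem duplications, each of length at most $|\ve Y|+|\ve D|$, turn $\ve D$ into a word $\ve{HYD}$. Likewise, they can turn $\ve D$ into a word $\ve{DYH}'$.
\end{lemma}
\begin{proof}
Suppose that the current word ends with $\ve Y'\ve D$, and let $\ve D=\ve D_1\ve p\ve D_2$. Duplicating $\ve Y'\ve D_1\ve p$ gives a word that ends with $\ve p\ve Y'\ve D$. We apply this step to the factors of $\ve Y$ from right to left. The second claim is the mirror image of the first. \qed
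\end{proof}

\begin{lemma}\label{lem:tanconf}
Let $\ve A,\ve B$ be a frame for two words $\ve X,\ve X'$ of length $M$, and let $s$ divide $M$. Then $\ve{AXB}$ and $\ve{AX}'\ve B$ reach a common word by at most
\[
2M/s+|\ve A|+|\ve B|+2sq^s+2
\]
tandem duplications each. All of them have length at most $M+|\ve A|+|\ve B|+sq^s$.
\end{lemma}
\begin{proof}
Let $\ve\Lambda$ be the concatenation of all words in $\Sigma^s$, and put $\ve D=\ve{B\Lambda A}$. Lemma~\ref{lem:forge}, with single letters as factors, turns $\ve A$ into a word ending with $\ve D$, and $\ve B$ into a word beginning with $\ve D$. This takes at most $|\ve A|+|\ve B|+2sq^s$ steps. It remains to treat $\ve{DXD}$ and $\ve{DX}'\ve D$.

By Lemma~\ref{lem:forge}, $M/s$ steps turn $\ve D$ into $\ve{HXD}$, and $M/s$ steps turn it into $\ve H'\ve X'\ve D$. Writing $\Rightarrow$ for these derivations and $\to$ for one duplication, we have
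\begin{align*}
\ve{DXD}&\to\ve{DDXD}\Rightarrow\ve H'\ve X'\ve{DDXD}\to\ve H'\ve X'\ve{DX}'\ve{DDXD}\\
&\Rightarrow\ve H'\ve X'\ve{DX}'\ve{DHXDXD},\\
\ve{DX}'\ve D&\to\ve{DX}'\ve{DD}\Rightarrow\ve H'\ve X'\ve{DX}'\ve{DD}\Rightarrow\ve H'\ve X'\ve{DX}'\ve{DHXD}\\
&\to\ve H'\ve X'\ve{DX}'\ve{DHXDXD}.
\end{align*}
Each derivation has $2M/s+2$ steps. \qed
\end{proof}

\begin{example}
For $\ve D=01$, $\ve X=0$ and $\ve X'=1$, the word $\ve H$ is empty and $\ve H'=0$. Both $01001$ and $01101$ reach $0101101001001$ in four steps.
\end{example}

\subsection{Palindromic Duplications}

\begin{lemma}\label{lem:append}
If $\ve F$ is a nonempty factor of $\ve S$, then three palindromic duplications of length at most $2|\ve S|$ turn $\ve S$ into a word that ends with $\ve{SF}$.
\end{lemma}
\begin{proof}
For $\ve S=\ve S_1\ve F\ve S_2$, we have $\ve S\to\ve{SS}^\R\to\ve{SS}_2^\R\ve F^\R\ve S^\R\to\ve{SS}_2^\R\ve F^\R\ve S^\R\ve{SF}$. \qed
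\end{proof}

The next construction absorbs $C$ pieces of $\ve X$ into a system of nested palindromes, at one step per piece. The other word then reproduces the outcome in a single step.

\begin{lemma}\label{lem:palconf}
Let $C\ge1$ and $s\ge2$ be integers. Let $\ve A,\ve B$ be a frame for two words $\ve X,\ve X'$ of length $M$, where $Cs$ divides $M$. Then $\ve{AXB}$ and $\ve{AX}'\ve B$ reach a common word by at most
\[
\frac{C+1}{C}\cdot\frac Ms+O\Big(\frac{M\log s}{s^2}+Csq^s\Big)
\]
palindromic duplications each. All of them have length at most $2|\ve A|+2(C+s)s(8q^s)^C$.
\end{lemma}
\begin{proof}
Let $\ve W_0$ be empty, and define the palindromes
\[
\ve W_j=\ve T_j\ve T_j^\R,\qquad\text{where}\qquad\ve T_j=\prod_{\ve p\in\Sigma^s}\ve W_{j-1}\,\ve p\,\ve p^\R\,\ve W_{j-1}.
\]
The product denotes concatenation in a fixed order. Put $\ve W=\ve W_C$. By induction, $|\ve W_j|\le s(8q^s)^j$. Each $\ve W_j$ is a concatenation of at most $4(s+1)q^s$ letters and copies of $\ve W_{j-1}$. Hence Lemma~\ref{lem:append} turns $\ve A$ into a word ending with $\ve{AW}_1\cdots\ve W_C$ in $O(Csq^s)$ steps. These steps have length at most $2|\ve A|+2C|\ve W|$, and we perform them on both words.

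We claim that for all $\ve p_1,\dots,\ve p_j\in\Sigma^s$, there are prefixes $\ve Q,\ve P$ of $\ve W_j$ such that $j-1$ duplications turn $\ve{Qp}_1\cdots\ve p_j$ into $\ve P$. To see this, let $\ve Q$ be the prefix of $\ve W_j$ that precedes $\ve p_1\ve p_1^\R\ve W_{j-1}$ in the factor of $\ve T_j$ indexed by $\ve p_1$. For $j=1$, take $\ve P=\ve{Qp}_1$. For $j>1$, let $\ve Q',\ve P'$ be the prefixes of $\ve W_{j-1}$ that belong to $\ve p_2,\dots,\ve p_j$. The word $\ve{Qp}_1$ ends with $\ve W_{j-1}\ve p_1$, so one duplication inserts $\ve p_1^\R\ve Q'$ after it. Another $j-2$ duplications give $\ve P=\ve{Qp}_1\ve p_1^\R\ve P'$, which proves the claim.

Cut $\ve X$ and $\ve X'$ into groups of $Cs$ symbols. We process the groups of $\ve X$ from left to right, and then those of $\ve X'$. At every stage, each word consists of a common \emph{head}, its own unprocessed groups, and $\ve B$. The head ends with $\ve W^j\ve P_0$, where $j\ge1$ and $\ve P_0$ is a prefix of $\ve W$. Initially $j=1$ and $\ve P_0$ is empty. Since $\ve W$ is a palindrome, one duplication at the end of the head can insert any nonempty prefix of $\ve P_0^\R\ve W^j$.

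If $j=1$, we insert $\ve P_0^\R\ve W$ in both words and then double the final power of $\ve W$ a total of $\lceil\log_2s\rceil$ times. After this \emph{refill}, $s\le j<2s$ and $\ve P_0$ is empty.

If $j\ge2$, let $\ve Q,\ve P$ be the prefixes of $\ve W$ that the claim assigns to the next group. In the word that contains this group, we insert $\ve P_0^\R\ve W^{j-1}\ve Q$ and use $C-1$ further steps to turn $\ve Q$ and the group into $\ve P$. In the other word, we insert $\ve P_0^\R\ve W^{j-1}\ve P$ in one step. The heads agree again and end with $\ve W^{j-1}\ve P$.

Each word spends $C$ steps on each of its own $M/(Cs)$ groups and one step on each group of the other word. There are $O(1+M/s^2)$ refills, of $O(\log s)$ steps each. All these steps have length at most $2s|\ve W|$. \qed
\end{proof}

\section{The Number of Confusable Words}\label{sec:spheres}

In this section $t\le n$ and $L=\infty$. Fix an integer $m\ge20$ and put
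\[
h=\lceil m^{-4}\log n\rceil,\quad\Delta=mh,\quad b=m^2h,\quad k=(m^4+m^3)h,\quad K=\lfloor q^{h/8}\rfloor.
\]
Thus $k=(1+1/m+o(1))\log n$, while $K$ grows like a positive power of $n$. All statements are for $n$ large in terms of $m$. The constants in $O(\cdot)$ do not depend on $m$.

\subsection{Typical Words}

The \emph{window} $\ve x[i]$ is the factor of length $k$ that ends at position $i$. For $i<k$, it is the prefix of length $i$. An \emph{$h$-gram} is a factor of length $h$. Let $T(\ve f)$ be the set of $h$-grams of $\ve f$, and let $d(\ve f,\ve g)$ be the size of the symmetric difference of $T(\ve f)$ and $T(\ve g)$. The function $d$ satisfies the triangle inequality. A word is \emph{simple} if no $h$-gram occurs in it twice.

\begin{definition}[Regular position, typical word]
A position $i\ge k$ of $\ve x\in\mathbb Z_q^n$ is \emph{regular} if the following conditions hold.
\begin{itemize}
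\item[(R1)] The $h$-grams that lie within the positions $i-K,\dots,i+K$, together with their reversals, are pairwise distinct.
\item[(R2)] $d(\ve x[i],\ve x[j])>3b$ and $d(\ve x[i],\ve x[j]^\R)>3b$ for all $j\ge k$ with $|i-j|\ge k$.
\end{itemize}
All other positions are irregular. The word $\ve x$ is \emph{typical} if it has at most $t/k^2$ irregular positions.
\end{definition}

A window at a regular position $i$ is simple, and no other window of $\ve x$ equals it or its reversal. Moreover, by (R1),
\begin{equation}\label{eq:shift}
d(\ve x[i],\ve x[j])=2\min\{|i-j|,\,k-h+1\}\qquad\text{for } j\ge k,\ |i-j|<k.
\end{equation}
We now single out the positions of one word that cannot be predicted from another.

\begin{definition}[Fresh position]
Let $\ve x,\ve x'\in\mathbb Z_q^n$. A position $i\ge k$ of $\ve x'$ is \emph{known} if $\ve x'[i]$ or its reversal equals $\ve x[j]$ for a regular position $j$ of $\ve x$. It is \emph{near} if $\ve x'[i]$ is simple and $d(\ve x'[i],\ve x[j])\le3\Delta$ for such a position $j$.

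An \emph{alignment} is a pair of possibly empty sets $\mathcal P,\mathcal P'\subseteq\{1,\dots,n\}$, each a union of at most $2t+1$ intervals, such that the subsequence of $\ve x$ on $\mathcal P$ equals that of $\ve x'$ on $\mathcal P'$. A position of $\ve x'$ is \emph{fresh} if it is not known, not near, and not in $\mathcal P'$. We write $\varphi(\ve x'|\ve x)$ for the minimum number of fresh positions over all alignments.
\end{definition}

The following two counting statements are proved in the appendix. The second says that only the fresh positions contribute to the leading term.

\begin{lemma}\label{lem:typical}
At least half of the words in $\mathbb Z_q^n$ are typical.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $\ve x$ be typical and $\sigma\ge0$. At most $q^{\sigma+O(tk/m)}$ typical words $\ve x'$ are confusable with $\ve x$ under type $\tau\pi$ and satisfy $\varphi(\ve x'|\ve x)\le\sigma$.
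\end{lemma}

It remains to bound $\varphi$. We regard a duplication as inserting new symbols directly after $\ve v$, while the old symbols keep their identity. For a symbol $p$ of a word $\ve z$, we write $\ve z[p]$ for the window that ends at $p$.

\subsection{Palindromic and Mixed Duplications}

The \emph{class} of a window $\ve f$ is $\{\ve f,\ve f^\R\}$. A class is \emph{plain} if its words have length $k$ and contain no factor $\ve{vv}^\R$ with $|\ve v|=h$. By (R1), windows at regular positions have plain classes. The \emph{first occurrence} of a class is the leftmost symbol whose window belongs to it.

Consider a derivation of type $\tau\pi$ that starts at $\ve x$, and let $\mathcal O$ be the set of symbols of $\ve x$. At each stage, let $\mathcal B\subseteq\mathcal O$ contain the symbols whose window has changed in at least one step so far. Let $\mathcal F$ contain the plain classes that occur in the current word, have their first occurrence outside $\mathcal O$, and contain no $\ve x[p]$ with $p\in\mathcal B$.

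\begin{lemma}\label{lem:potential}
After at most $t$ duplications, $|\mathcal B|+|\mathcal F|\le t(k+2h)$.
\end{lemma}
\begin{proof}
Both sets are initially empty. In a given step, call an old symbol \emph{active} if its window changes. Call an inserted symbol \emph{active} if it is the first occurrence of a plain class.

For a tandem duplication, only the $k-1$ symbols after the first copy of $\ve v$ can be active. Every later window lies in the suffix $\ve{vw}$, so it is unchanged or repeats an earlier window. For a palindromic duplication, at most $k-1$ old symbols are active. The window at the $e$-th inserted symbol is not plain if $h\le e\le k-h$, and it is the reversal of an earlier window if $e\ge k$. Hence at most $k+2h$ symbols are active in either case.

We charge the new members of $\mathcal B$ and $\mathcal F$ to distinct active symbols. A new member of $\mathcal B$ is charged to itself. Let $\kappa$ be a new member of $\mathcal F$, with first occurrence $p\notin\mathcal O$. If $p$ is active, we charge $\kappa$ to $p$.

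Otherwise $p$ is an old symbol with an unchanged window, so $\kappa$ occurred before the step. Since $\mathcal B$ only grows and $\kappa$ was not in $\mathcal F$, its former first occurrence $p_0$ lies in $\mathcal O$, to the left of $p$. The window of $p_0$ must have changed in this step. Thus $p_0$ is active and now belongs to $\mathcal B$, which implies $\ve x[p_0]\notin\kappa$. Its window had therefore already changed in an earlier step, so $p_0$ is not a new member of $\mathcal B$. We charge $\kappa$ to $p_0$.

The three kinds of charges go to disjoint sets of symbols, and each kind is injective. \qed
\end{proof}

\begin{lemma}\label{lem:mixed}
If the typical words $\ve x,\ve x'$ are confusable under type $\tau\pi$, then
\[
\varphi(\ve x|\ve x')+\varphi(\ve x'|\ve x)\le2tk+O(tk/m).
\]
\end{lemma}
\begin{proof}
Fix derivations of a common word $\ve y$, with final sets $\mathcal O,\mathcal B,\mathcal F$ and $\mathcal O',\mathcal B',\mathcal F'$. Each of $\mathcal O,\mathcal O'$ is a union of at most $t+1$ intervals of $\ve y$. Hence $\mathcal O\cap\mathcal O'$ defines an alignment.

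Let $\mathcal E$ be the set of $p\in\mathcal O\setminus\mathcal O'$ that are regular in $\ve x$ and for which the class of $\ve x[p]$ contains no window of $\ve x'$. A fresh position of $\ve x$ outside $\mathcal E$ is irregular or shares its class with an irregular window of $\ve x'$. Therefore $\varphi(\ve x|\ve x')\le|\mathcal E|+2t$. Define $\mathcal E'$ symmetrically. The classes belonging to the elements of $\mathcal E$ and $\mathcal E'$ are pairwise distinct.

Let $p\in\mathcal E$, and let $\kappa$ be the class of $\ve x[p]$. If $p\in\mathcal B$, we assign $p$ to itself, as an element of $\mathcal B\setminus\mathcal O'$. Otherwise $\kappa$ occurs in $\ve y$. Let $p^*$ be its first occurrence.
\begin{itemize}
\item If $p^*\notin\mathcal O$, then $\kappa\in\mathcal F$, because $\ve x[p]$ is the only window of $\ve x$ in $\kappa$. We assign $p$ to this element of $\mathcal F$.
\item If $p^*\in\mathcal O\setminus\mathcal O'$, then $\kappa\in\mathcal F'$. We assign $p$ to this element of $\mathcal F'$.
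\item If $p^*\in\mathcal O\cap\mathcal O'$, then $\ve y[p^*]\ne\ve x'[p^*]$. We assign $p$ to $p^*$, as an element of $\mathcal B'\cap\mathcal O$.
\end{itemize}
We treat $\mathcal E'$ symmetrically. Distinct classes have distinct first occurrences, so the assignment is an injection into the disjoint union of $\mathcal B,\mathcal F,\mathcal B',\mathcal F'$. Lemma~\ref{lem:potential} gives $|\mathcal E|+|\mathcal E'|\le2t(k+2h)$. \qed
\end{proof}

\subsection{Tandem Duplications}

For tandem duplications, the bound of Lemma~\ref{lem:mixed} can be halved. The reason is that a single duplication can create a missing window, but it usually cannot put both its first and its last occurrence in the right order.

In a step $\ve{uvw}\to\ve{uvvw}$, the \emph{junction} is the boundary between the two copies of $\ve v$. An occurrence of a word $\ve f$ in $\ve{uvw}$ is \emph{split} if it begins in $\ve u$ and ends in $\ve w$. An occurrence in $\ve{uvvw}$ is \emph{crossing} if it has symbols on both sides of the junction. Every other occurrence, before or after the step, lies in the common prefix $\ve{uv}$ or the common suffix $\ve{vw}$.

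At most $h-1$ occurrences of $h$-grams are split, and at most $h-1$ are crossing. Hence a duplication inside a word moves it by at most $2h$ in the distance $d$. In particular, a split occurrence of $\ve f$ becomes a crossing occurrence of a word $\ve f^+$ with $|\ve f^+|<2|\ve f|$ and $d(\ve f,\ve f^+)\le2h$.

\begin{definition}[Touching]
A tandem duplication \emph{touches} a window $\ve g$ if some word $\ve f$ with $d(\ve f,\ve g)\le4h$ has a crossing occurrence.
\end{definition}

Fix typical words $\ve x,\ve x'$ and tandem derivations of a common word $\ve y$, each with at most $t$ steps. Let $\mathcal E$ be the set of regular positions $i$ of $\ve x$ that are not near with respect to $\ve x'$ and satisfy
\begin{equation}\label{eq:absent}
d(\ve f,\ve x[i])>2h\qquad\text{for every factor $\ve f$ of $\ve x'$ with }|\ve f|\le2k.
\end{equation}
Define $\mathcal E'$ symmetrically.

\begin{lemma}\label{lem:E}
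We have $\varphi(\ve x|\ve x')\le|\mathcal E|+3t$.
\end{lemma}
\begin{proof}
Let $i$ be regular and not near. Suppose that a factor $\ve f$ of $\ve x'$, ending at $j$, violates \eqref{eq:absent}. If $j$ were regular, then $\ve f$ would be simple, and so $d(\ve f,\ve x'[j])=\big||\ve f|-k\big|\le2h$. This would make $i$ near. Hence $j$ is irregular, which leaves at most $2k\cdot t/k^2$ factors $\ve f$. By (R2), each of them serves at most $k$ positions $i$. Adding the irregular positions of $\ve x$ proves the claim. \qed
\end{proof}

\begin{lemma}\label{lem:touch}
One duplication touches at most $k+O(k/m)$ of the windows $\ve x[i]$, $i\in\mathcal E$, and $\ve x'[i]$, $i\in\mathcal E'$, in total.
\end{lemma}
\begin{proof}
For each touched window $\ve g$, choose a crossing occurrence $\ve{\alpha\beta}$ with $d(\ve{\alpha\beta},\ve g)\le4h$, where $\ve\alpha$ ends at the junction. The set $T(\ve\alpha)\cup T(\ve\beta)$ differs from $T(\ve g)$ in at most $5h$ elements. Group the windows by the value $\lfloor|T(\ve\alpha)|/\Delta\rfloor$. Since $|T(\ve\alpha)|\le k+4h$, there are at most $k/\Delta+1$ groups.

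Let $\ve g,\tilde{\ve g}$ lie in one group, named so that $\ve\beta$ is a prefix of $\tilde{\ve\beta}$. The sets $T(\ve\alpha)$ and $T(\tilde{\ve\alpha})$ are nested, and their sizes differ by less than $\Delta$. Thus
\[
|T(\ve g)\setminus T(\tilde{\ve g})|<\Delta+10h.
\]
Both windows are simple and of length $k$, so $d(\ve g,\tilde{\ve g})<2\Delta+20h\le3\Delta$. As positions in $\mathcal E$ and $\mathcal E'$ are not near, the two windows come from the same word. By (R2) and \eqref{eq:shift}, their positions differ by less than $\Delta+10h$. The number of touched windows is therefore at most $(k/\Delta+1)(\Delta+10h)$. \qed
\end{proof}

Let $\mathcal U\subseteq\mathcal E$ be the set of positions whose window is touched by at most one step of the two derivations together.

\begin{lemma}\label{lem:twice}
We have $|\mathcal U|=O(th)$.
\end{lemma}
\begin{proof}
\emph{Step 1: every window in $\mathcal U$ is created once.}
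Let $i\in\mathcal U$ and $\ve g=\ve x[i]$. Follow an occurrence of $\ve g$ through the derivation from $\ve x$, passing from $\ve f$ to $\ve f^+$ whenever it is split. The first two splits would both touch $\ve g$, so there is at most one. Hence $\ve y$ has a factor $\ve f$ with $|\ve f|\le2k$ and $d(\ve f,\ve g)\le2h$.

By \eqref{eq:absent}, $\ve f$ does not occur in $\ve x'$. It therefore first appears in the derivation from $\ve x'$ as a crossing occurrence, and that step touches $\ve g$. This is the only touch, so there was no split and $\ve f=\ve g$. We call this step the \emph{creation} of $\ve g$. Every other step of either derivation is \emph{neutral} for $\ve g$, meaning that no occurrence of $\ve g$ is split or crossing.

\emph{Step 2: the shape of a creation.}
Discard $i$ if the creation produces an occurrence of $\ve x[i]$ with fewer than $h$ symbols on one side of the junction. This discards at most $2th$ positions. For a remaining window $\ve g$, two crossing occurrences would overlap in at least $2h$ symbols, which is impossible for a simple word. So $\ve g$ occurs exactly once directly after its creation. Write this occurrence as $\ve{\alpha\beta}$, where $\ve\alpha$ ends at the junction and $|\ve\alpha|,|\ve\beta|\ge h$.

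Suppose that $|\ve v|\le h$. Then this occurrence contains $\ve{vv}$, and the preceding word has a shorter factor within distance $2h$ of $\ve g$. By \eqref{eq:absent}, an earlier step produced that factor and touched $\ve g$, a contradiction. Hence $|\ve v|>h$. If $|\ve\beta|\ge|\ve v|$, then the last $h$-gram of $\ve v$ occurs twice in $\ve g$. If $|\ve\alpha|\ge|\ve v|$, then its first $h$-gram does. Consequently,
\begin{equation}\label{eq:shape}
\text{$\ve\alpha$ is a suffix of $\ve v$ and $\ve\beta$ is a prefix of $\ve v$.}
\end{equation}

\emph{Step 3: first and last occurrences.}
Under a neutral step, the first occurrence of $\ve g$ continues to end at the same symbol. This is clear if $\ve g$ occurs in $\ve{uv}$. Otherwise all its occurrences, before and after the step, lie in the suffix $\ve{vw}$ and end in $\ve w$. Steps that are neutral for two windows therefore preserve the order of their first occurrences. By mirror symmetry, they also preserve the order of their last occurrences.

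Each window $\ve x[i]$, $i\in\mathcal U$, occurs once in $\ve x$. Throughout the derivation from $\ve x$, and in particular in $\ve y$, the first occurrences of these windows are thus ordered by $i$, and so are their last occurrences. Going backwards from $\ve y$, the same holds in every word of the derivation from $\ve x'$, for the windows created so far.

\emph{Step 4: pairs and zones.}
Cut $\{1,\dots,n\}$ into intervals of length $\lfloor K/2\rfloor$, the last one possibly shorter. In each interval, greedily form disjoint pairs $(i,j)$ of remaining positions of $\mathcal U$ with $j-i\ge k$. At most $k$ positions per interval stay unpaired, which is $o(t)$ in total. By (R1), the two windows of a pair share no $h$-gram. In particular, Step 2 shows that they are created by different steps.

Consider a word of either derivation that contains both windows of a pair $(i,j)$. The \emph{zone} of the pair is the factor that ends with the first occurrence of $\ve x[j]$ and begins with the closest preceding occurrence of $\ve x[i]$. It exists by Step 3.

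A step that is neutral for both windows either leaves the zone unchanged as a word, or splits the zone $\ve f$ and replaces it by $\ve f^+$. Indeed, a zone in $\ve{uv}$ stays where it is. A zone in $\ve{vw}$ that ends in $\ve w$ moves with this suffix. If the zone is split, then its initial window lies in $\ve{uv}$ and its final window lies in $\ve{vw}$. No further occurrence of $\ve x[i]$ appears between them, since none is crossing.

The first $h$-gram of $\ve x[i]$ and the last $h$-gram of $\ve x[j]$ are the \emph{markers} of the pair. We call the pair \emph{repeating} if one of its markers occurs at least twice in its zone. By (R1), no pair is repeating in $\ve x$.

\emph{Step 5: every pair is repeating directly after its later creation.}
Suppose that $\ve x[j]$ is created later. Its only occurrence $\ve{\alpha\beta}$ crosses the junction. By Step 3, the last occurrence of $\ve x[i]$ lies to its left, and hence in $\ve{uv}$. It is not contained in $\ve v$, since it would then occur again in the second copy. The zone therefore contains the first copy of $\ve v$. By \eqref{eq:shape}, this copy contains $\ve\beta$, and thus a second occurrence of the last $h$-gram of $\ve x[j]$.

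Suppose instead that $\ve x[i]$ is created later, as $\ve{\alpha\beta}$. The first occurrence of $\ve x[j]$ lies to its right, and hence in $\ve{vw}$. It is not contained in $\ve v$, since it would then occur already in the first copy. The zone therefore contains the second copy of $\ve v$. By \eqref{eq:shape}, this copy contains $\ve\alpha$, and thus a second occurrence of the first $h$-gram of $\ve x[i]$.

\emph{Step 6: counting the pairs.}
Both derivations end in $\ve y$. Hence, for each pair, some step that is neutral for both of its windows changes whether the pair is repeating. This step splits the zone. If no occurrence of a marker is split, all repetitions survive. If no occurrence of a marker is crossing, no repetition arises, because a marker that occurs only at one end of the zone is not contained in $\ve v$. So one marker is among the at most $2h$ split or crossing $h$-grams of the step.

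The zones split by one step have a common position $p$. We claim that their pairs come from at most three intervals. Let $e(i)$ be the position at which the first occurrence of $\ve x[i]$ ends. Pairs $(i_1,j_1),\dots,(i_4,j_4)$ from four intervals, in increasing order, would satisfy
\[
p\le e(j_1)<e(i_2)<e(j_2)<e(i_3)<e(j_3)<e(i_4)<p+k.
\]
However, $e(j_2)-e(i_2)$ and $e(j_3)-e(i_3)$ both exceed $k-h$, since the windows of a pair share no $h$-gram. This contradicts $k>2h$.

Within one interval, (R1) shows that an $h$-gram is a marker of at most two pairs. Each step thus changes the status of at most $12h$ pairs, and there are at most $24th$ pairs. Altogether, $|\mathcal U|\le50th+o(t)$. \qed
\end{proof}

\begin{lemma}\label{lem:tandem}
If the typical words $\ve x,\ve x'$ are confusable under type $\tau$, then
\[
\varphi(\ve x|\ve x')+\varphi(\ve x'|\ve x)\le tk+O(tk/m).
\]
\end{lemma}
\begin{proof}
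By Lemma~\ref{lem:twice} and its symmetric version, all but $O(th)$ of the windows from $\mathcal E$ and $\mathcal E'$ are touched at least twice. By Lemma~\ref{lem:touch}, the at most $2t$ steps produce at most $2tk+O(tk/m)$ touches. Hence $|\mathcal E|+|\mathcal E'|\le tk+O(tk/m)$, and Lemma~\ref{lem:E} completes the proof. \qed
\end{proof}

\section{Bounds on the Code Size}\label{sec:bounds}

\subsection{Upper Bounds}

Codewords need not be typical, and some of their letters may be rare. We therefore show that every word is almost entirely covered by a few framed segments.

\begin{lemma}\label{lem:cover}
Let $\nu\ge2$ and $j,M_0\ge1$ be integers. A word of length $\nu^jM_0$ with at most $j$ distinct letters has at most $\nu^j$ disjoint factors $\ve{AXB}$ with the following properties. Each $\ve A,\ve B$ is a frame for $\ve X$, each $|\ve X|$ is a multiple of $M_0$, and the middle parts $\ve X$ cover all but a fraction of at most $2j/\nu$ of the word.
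\end{lemma}
\begin{proof}
Cut the word into $\nu$ equal blocks, and call a block full if it contains $j$ distinct letters. If at least two blocks are full, use the first and the last of them as a frame for everything in between. If exactly one is full, leave it uncovered. This leaves at most a fraction $2/\nu$ uncovered. All blocks not yet treated have at most $j-1$ letters, and we apply induction to them. For $j=1$, there are no such blocks. \qed
\end{proof}

\begin{theorem}\label{thm:converse}
Let $q\ge2$ and the integer $C\ge1$ be fixed, and let $t=n^{1-o(1)}$. Then
\begin{align*}
r_\tau(n,t,L)&\ge(1-o(1))\min\{n,\tfrac12\,t\log n\}&&\text{for }L\ge n,\\
r_\pi(n,t,L)&\ge(1-o(1))\min\{n,\tfrac C{C+1}\,t\log n\}&&\text{for }L\ge n^C.
\end{align*}
\end{theorem}
\begin{proof}
Let $c=1/2$ in the first case and $c=C/(C+1)$ in the second. Fix $0<\delta<1/2$, and put $s=\lfloor(1-\delta)\log n\rfloor$ and $\nu=\lceil\log^2n\rceil$. Let $N$ be the largest multiple of $\nu^qCs$ that does not exceed $(1-2\delta)\min\{n,ct\log n\}$.

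Apply Lemma~\ref{lem:cover} with $j=q$ to the prefix of length $N$ of each word in $\mathbb Z_q^n$. Call two words equivalent if the chosen frames and middle parts have the same positions, and the words agree outside the middle parts. The number of equivalence classes is at most
\[
n^{O(\nu^q)}\,q^{\,n-N+2qN/\nu}=q^{\,n-(1-o(1))N}.
\]
For two equivalent words, apply Lemma~\ref{lem:tanconf} or Lemma~\ref{lem:palconf} to each framed factor. The frames have total length at most $2qN/\nu=o(t)$, and $\nu^qsq^s\le n^{1-\delta+o(1)}=o(t)$. The number of duplications applied to each word is therefore at most
\[
(1+o(1))\frac N{cs}+o(t)\le\Big(\frac{1-2\delta}{1-\delta}+o(1)\Big)t\le t.
\]
The tandem duplications have length at most $N+sq^s\le n$. The palindromic ones have length at most $4qn/\nu+n^{C(1-\delta)+o(1)}\le n^C$. Equivalent words are thus confusable, and a code contains at most one word from each class. Letting $\delta\to0$ proves the theorem. \qed
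\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:existence}
Let $q\ge2$ be fixed and $t=n^{1-o(1)}$. For every $L$, including $L=\infty$,
\begin{align*}
r_\tau(n,t,L)&\le(1+o(1))\min\{n,\tfrac12\,t\log n\},\\
r_\pi(n,t,L)\le r_{\tau\pi}(n,t,L)&\le(1+o(1))\min\{n,t\log n\}.
\end{align*}
\end{theorem}
\begin{proof}
The redundancy never exceeds $n$, so we may assume $t\le n$ and $L=\infty$. Let $c=1/2$ for type $\tau$ and $c=1$ for type $\tau\pi$. Consider the graph on the set $V$ of typical words in which distinct confusable words are adjacent.

By Lemma~\ref{lem:tandem} or Lemma~\ref{lem:mixed}, the ends of every edge can be named $\ve x,\ve x'$ so that $\varphi(\ve x'|\ve x)\le ctk+O(tk/m)$. By Lemma~\ref{lem:count}, the graph has at most $|V|D$ edges, where $D=q^{ctk+O(tk/m)}$. Tur\'an's theorem states that such a graph has an independent set of size at least $|V|/(2D+1)$. Since $|V|\ge q^n/2$ by Lemma~\ref{lem:typical}, this set is a code with redundancy at most $(c+O(1/m))\,t\log n$. As $m$ is arbitrary, the theorem follows. \qed
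\end{proof}

The two theorems match and give our main result.

\begin{theorem}\label{thm:main}
Let $q\ge2$ be fixed and $t=n^{1-o(1)}$. If $L\ge n$, then
\[
r_\tau(n,t,L)=(1+o(1))\min\{n,\tfrac12\,t\log_qn\}.
\]
If $L=\infty$, or more generally $\log L/\log n\to\infty$, then for $\epsilon\in\{\pi,\tau\pi\}$,
\[
r_\epsilon(n,t,L)=(1+o(1))\min\{n,t\log_qn\}.
\]
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:converse} and~\ref{thm:existence}. In the second case, Theorem~\ref{thm:converse} applies for every fixed $C$, and we let $C\to\infty$. \qed
\end{proof}

\subsection{Comparison with Burst Insertion Correcting Codes}

A duplication is a special burst of insertions. Correcting $t$ arbitrary bursts of length at most $L$ requires redundancy at least $\min\{n,tL\}$. Indeed, two words $\ve{XB}$ and $\ve X'\ve B$ with $|\ve X|=|\ve X'|\le tL$ both reach $\ve{XX}'\ve B$. A single burst of length $n$ thus rules out every code with two codewords. In contrast, codes of positive rate correct on the order of $n/\log n$ duplications, however long they are. Table~\ref{tab:rates} lists the resulting rates.

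\begin{table}[ht]
\centering
\caption{Limiting optimal rate for $t=\lfloor\gamma n/\log_qn\rfloor$ errors with fixed $\gamma>0$. Negative values are to be replaced by $0$. The third row gives asymptotic bounds.}
\label{tab:rates}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Error type & Length limit & Rate\\
\hline
Burst insertion & $L\ge n$ & $0$\\
Tandem & $L\ge n$ & $1-\gamma/2$\\
Palindromic or mixed & $L\ge n^C$ & between $1-\gamma$ and $1-\frac C{C+1}\gamma$\\
Palindromic or mixed & superpolynomial or none & $1-\gamma$\\
\hline
\end{tabular}
\end{table}

For $L\ge n^2$ and $0<\gamma<2$, the palindromic rate is strictly smaller than the tandem rate. Without a length limit, a positive rate is possible exactly for $\gamma<2$ in the tandem case and for $\gamma<1$ in the palindromic case. Adding tandem duplications to the unrestricted palindromic channel does not lower its rate.

Three questions remain open. We do not know the exact palindromic coefficient for polynomial $L$, which lies in $[C/(C+1),1]$ when $L=n^C$. Our proofs need $t=n^{1-o(1)}$ and do not determine the coefficients for smaller $t$, such as constant $t$. Finally, Theorem~\ref{thm:existence} provides no efficient encoder or decoder.

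\appendix

\section{Counting Typical and Predictable Words}

We use the parameters of Section~\ref{sec:spheres}.

\subsection{Typical Words}

\begin{lemma}\label{lem:ball}
For every word $\ve f$ of length $k$ and every $D\ge0$, at most $q^{D+3h}$ simple words $\ve g$ of length $k$ satisfy $d(\ve f,\ve g)\le D$.
\end{lemma}
\begin{proof}
At most $D$ positions of $\ve g$ start an $h$-gram outside $T(\ve f)$. Some residue class modulo $h$ contains at most $D/h$ of them. Cut $\ve g$ along this class into $h$-grams and two ends that are shorter than $h$. For each $h$-gram, record a position at which it occurs in $\ve f$, or record that it does not occur. At most $D+2h$ symbols then remain to be specified. This gives at most $h(k+1)^{k/h}q^{D+2h}$ possibilities. Since $k/h$ is constant, $h(k+1)^{k/h}\le q^h$ for large $n$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:typical}]
Choose $\ve x$ uniformly at random and fix $i\ge k$. Two $h$-grams at different positions agree with probability $q^{-h}$. If an $h$-gram equals the reversal of an $h$-gram, possibly itself, then the symbols agree in at least $(h-1)/2$ disjoint pairs of positions. Hence (R1) fails with probability $O(K^2q^{-h/2})=O(q^{-h/4})$.

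If (R1) holds, then $\ve x[i]$ is simple. For $|i-j|\ge k$, the windows $\ve x[i]$ and $\ve x[j]$ are independent. By Lemma~\ref{lem:ball}, the probability that (R1) holds and (R2) fails is at most $2nq^{3b+3h-k}\le2q^{-h}$.

The expected number of irregular positions is thus at most $k+O(nq^{-h/4})=o(t/k^2)$. Markov's inequality completes the proof. \qed
\end{proof}

\subsection{Predictable Words}

\begin{proof}[of Lemma~\ref{lem:count}]
Let $\ve x'$ be one of the words to be counted, and let $\ve y$ be a common descendant of $\ve x$ and $\ve x'$. Each step of the derivation from $\ve x'$ interrupts at most $k$ of its original windows. Each step of the derivation from $\ve x$ creates at most $2k$ new classes of factors of length $k$, namely those that straddle an end of the inserted block. Regular windows of $\ve x'$ have distinct classes. Taking the irregular positions of both words into account, at most $3tk+2t\le4tk$ positions of $\ve x'$ are not known. In particular, we may assume $\sigma\le4tk$.

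Since $t=n^{1-o(1)}$, there are $q^{o(tk)}$ sets of at most $C't$ positions for every constant $C'$. An alignment $\mathcal P,\mathcal P'$ with at most $\sigma$ fresh positions can therefore be specified in $q^{o(tk)}$ ways.

The \emph{block} of a position $i\ge k$ consists of the last $b$ positions of its window. Give $i$ the weight $0$ if it is known. Otherwise give it the weight $10\Delta$ if it is near or its block lies in $\mathcal P'$, and the weight $b$ in all remaining cases. A position of weight $b$ is fresh, or it is among the first $b$ positions of an interval of $\mathcal P'$. The total weight is thus at most $b(\sigma+(2t+1)b)+40tk\Delta$.

Hence some residue class modulo $b$ has total weight at most $\sigma+O(tk/m)$. It contains $O(tk/\Delta)=O(m^3t)$ positions of positive weight. The class, these positions, and the case that applies to each of them can be specified in $q^{o(tk)}$ ways. The blocks of the class tile $\ve x'$, apart from $O(k)$ symbols at its ends, which we specify directly.

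We now reconstruct the blocks from left to right and show that a block of weight $\omega$ has at most $q^\omega$ possible values. This is clear for weight $b$, and a block in $\mathcal P'$ is determined by $\ve x$. In the other cases, any two candidates for the current window share their first $k-b$ symbols, so their distance is at most $2b$.

If the position is known, then by (R2) any two candidates come from overlapping windows of $\ve x$. By (R1), their common first $h$-gram determines both the location and the orientation. The candidate is therefore unique.

If the position is near, then the regular windows of $\ve x$ associated with two candidates have distance at most $2b+6\Delta\le3b$. By (R2), at most $k$ such windows are possible. Lemma~\ref{lem:ball} leaves at most $kq^{3\Delta+3h}\le q^{10\Delta}$ candidates.

Multiplying these bounds gives at most $q^{\sigma+O(tk/m)}$ words $\ve x'$. \qed
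\end{proof}

\end{document}
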